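\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{A Single-Loop Homogeneous Second-Order Algorithm for Minimax Problems
with a Spectral Gap, and an Exponential Lower Bound without It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order methods for nonconvex-strongly concave minimax problems rely on a fixed block of $m$ variables in which the objective is concave. We show that a gap in the spectrum of the joint Hessian can replace this block. Suppose that the $m$ smallest eigenvalues stay below a fixed negative interval, the others stay above it, and an associated merit function is bounded below. Then a method that solves one homogenized eigenvalue problem per iteration, with no inner maximization, finds an $\cO(\eps,\sqrt\eps)$-second-order stationary point of index $m$ in $\cO(\eps^{-3/2})$ iterations and $\tilde\cO(\eps^{-7/4})$ Hessian-vector products. The objective need not be concave in any fixed direction. The iteration bound is optimal, and we obtain the same rate for classical eigenvector following. We also prove that neither half of the gap condition suffices alone. In particular, even if the Hessian is uniformly negative on some $m$-dimensional subspace at every point, randomized algorithms of any order need $2^{\Omega(\sqrt d)}$ queries to reach inverse-polynomial accuracy in dimension $d$.
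\end{abstract}

\section{Introduction}
We study the minimax problem
\begin{equation}\label{P}
\min_{x\in\R^n}\max_{y\in\R^m}f(x,y),\tag{P}
\end{equation}
where $n,m\ge1$ and $f$ is twice continuously differentiable, possibly nonconvex in $x$ and nonconcave in $y$. We write $z=(x,y)$, $d=n+m$ and $\cF(x)=\max_yf(x,y)$. A standard example is adversarial training, which is strongly concave when the penalty on the perturbation dominates the curvature of the loss \cite{Sinha}.

When $f$ is strongly concave in $y$ with condition number $\kappa$, first-order methods find an $\eps$-stationary point of $\cF$ with $\tilde\cO(\sqrt\kappa\,\eps^{-2})$ gradients \cite{Lin}. Cubic regularization \cite{Luo} and trust-region methods \cite{Wang} find second-order stationary points in $\tilde\cO(\kappa^{3/2}\eps^{-3/2})$ iterations. Chen, Xu and Zhang \cite{HSDA} obtain this rate with the homogeneous second-order descent ascent (HSDA) algorithm. Each of its iterations maximizes over $y$, forms a Schur complement, and solves the homogenized eigenvalue problem of \cite{HSODM}. Zhou et al.\ \cite{ECRN} improved the factor $\kappa^{3/2}$ to $\kappa^{3/4}$ and proved a matching deterministic lower bound. Ma et al.\ \cite{Ma} gave a single-loop Newton method based on a minimization reformulation. All of these results use concavity in the fixed block $y$.

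Without concavity, finding a stationary point over a product of boxes is PPAD-hard \cite{BC} and takes exponentially many queries \cite{BCCH}. There are tractable nonconcave classes, such as the interaction dominant problems of Grimmer et al.\ \cite{Grimmer}, whose definition again refers to the blocks $x$ and $y$.

Eigenvector-following methods from computational chemistry use no blocks \cite{Banerjee,Helgaker}. They ascend along the $m$ lowest eigenvectors of the current Hessian and descend along the others. Levitt and Ortner \cite{LO} proved convergence of related dynamics within suitable regions where the Hessian has index one, and showed that they can cycle in general. Du and Shi \cite{DS} proved local quadratic convergence of a cubic-regularized version. This raises a question common to both fields: which conditions on the spectrum of the Hessian give a global complexity guarantee?

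\subsection{Contributions}
We consider the condition that, for some $\sigma>0$ and $\theta\in(0,1/2]$,
\begin{equation}\label{gap}
\lambda_m(\nabla^2f(z))\le-(1+\theta)\sigma
\quad\text{and}\quad
\lambda_{m+1}(\nabla^2f(z))\ge-(1-\theta)\sigma
\qquad\text{for all }z.
\end{equation}
Smooth nonconvex-strongly concave problems satisfy \eqref{gap} after a rescaling of $x$. The condition also allows the concave directions to rotate through every angle. The Hessian may be singular, and its index may change.

\begin{itemize}
\item Under \eqref{gap}, we propose a shifted homogeneous descent ascent (SHDA) algorithm with optimal iteration complexity $\cO(\eps^{-3/2})$ and with $\tilde\cO(\eps^{-7/4})$ Hessian-vector products (Theorem~\ref{main}). It needs no inner maximization, no Schur complement and no bound on the gradients. The width $\theta$ affects the range of admissible $\eps$ but not the iteration bound.
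\item We prove the rate $\cO(\eps^{-3/2})$ for the eigenvector-following method of \cite{Helgaker} with a fixed radius (Theorem~\ref{ef}). To our knowledge, this is the first global complexity bound for such a method that allows the index of the Hessian to change.
\item We show that either inequality in \eqref{gap} alone leaves the problem exponentially hard (Theorem~\ref{lower} and Remark~\ref{halves}). Thus the exponential barrier of \cite{BCCH} persists for unconstrained objectives that are strongly concave in $m$ directions at every point.
\end{itemize}
For strongly concave problems, SHDA attains the optimal factor $\kappa^{3/4}$ of \cite{ECRN} (Corollary~\ref{ncsc}).

\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms and $[u;v]$ for a stacked vector. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$, and $\tilde\cO$ hides logarithms. We fix a smooth, radially nonincreasing cutoff $\chi$, with the same profile in every dimension, such that $\chi(a)=1$ for $\|a\|\le1/2$ and $\chi(a)=0$ for $\|a\|\ge1$.

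\section{A Shifted Homogeneous Descent Ascent Algorithm}
The algorithm is based on the merit function
\[
\Psi(z)=f(z)+\frac1{2\sigma}\|\nabla f(z)\|^2,
\qquad
\nabla\Psi(z)=\bigl(I+\sigma^{-1}\nabla^2f(z)\bigr)\nabla f(z).
\]
Merit functions containing a squared gradient are classical in constrained optimization \cite{DG} and saddle search \cite{Duncan}. Here the weight is chosen so that $-\sigma$ lies in the gap. The matrix $I+\sigma^{-1}\nabla^2f$ is then invertible, and it is negative exactly on the $m$ lowest eigendirections.

At an iterate $z_t$ we set
\[
g_t=\nabla f(z_t),\quad H_t=\nabla^2f(z_t),\quad R_t=I+H_t/\sigma,\quad
\tilde g_t=R_tg_t,\quad \tilde H_t=R_tH_t.
\]
The matrix $\tilde H_t$ is symmetric. Following \cite{HSODM,HSDA}, we homogenize the model $q_t(s)=\tilde g_t^\top s+\frac12s^\top\tilde H_ts$:
\[
G_t=\begin{bmatrix}\tilde H_t&\tilde g_t/\Lambda\\ \tilde g_t^\top/\Lambda&0\end{bmatrix},
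\qquad \delta_t=-\lambda_1(G_t)\ge0.
\]
The method is stated in Algorithm~\ref{alg}. An exact leftmost eigenvector is acceptable in Step~3, but a rough approximation is enough.

\begin{algorithm}[ht]
\caption{Shifted Homogeneous Descent Ascent (SHDA)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 1}: Input $z_1,\sigma,\theta,\ell_2,\eps$. Set $\Lambda=\sqrt{\eps/\ell_2}$, $\alpha=4\sqrt{\ell_2\eps}$ and $t=1$.
\STATE \textbf{Step 2}: Compute $\tilde g_t$ and set up $G_t$.
\STATE \textbf{Step 3}: Find a unit vector $[u_t;v_t]$ such that
\[\zeta_t:=-[u_t;v_t]^\top G_t[u_t;v_t]\ge(\delta_t-\alpha)/2.\]
\STATE \textbf{Step 4}: If $\zeta_t>\alpha$, set $s_t=\pm\Lambda u_t/\max\{\|u_t\|,|v_t|\}$, with the sign chosen so that $\tilde g_t^\top s_t\le0$. Set $z_{t+1}=z_t+s_t$, increase $t$ by one, and go to Step 2.
\STATE \textbf{Step 5}: Otherwise find $s_t$ with $\|(\tilde H_t+6\alpha I)s_t+\tilde g_t\|\le\theta\eps$, and \textbf{return} $z_{t+1}=z_t+s_t$.
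\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}
\begin{ass}\label{A}
The function $f$ has the following properties.
\begin{itemize}
\item[(1)] $\nabla^2f$ is $\ell_2$-Lipschitz continuous.
\item[(2)] The gap condition \eqref{gap} holds.
\item[(3)] $\Delta:=\Psi(z_1)-\inf\Psi<\infty$.
\end{itemize}
\end{ass}
Condition (3) takes the place of a lower bound on $\cF$; see Corollary~\ref{ncsc}.

\begin{defi}
A point $z$ is an \emph{$\cO(\eps,\sqrt\eps)$-second-order stationary point of index $m$} if $\|\nabla f(z)\|\le c_1\eps$, $\lambda_m(\nabla^2f(z))<0$ and $\lambda_{m+1}(\nabla^2f(z))\ge-c_2\sqrt\eps$, where $c_1,c_2$ are independent of $\eps$.
\end{defi}

In the next three lemmas, Assumption~\ref{A} holds and
\begin{equation}\label{small}
\ell_2\Lambda=\sqrt{\ell_2\eps}\le\sigma\theta^3/64.
\end{equation}
We omit the subscript $t$ in the proofs. By \eqref{gap}, $\|R^{-1}\|\le1/\theta$. For $\beta\ge\delta$ the matrix $G+\beta I$ is positive semidefinite. Its leading block, and the Cauchy--Schwarz inequality for the vectors $[e;0]$ and $[0;1]$, give
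\begin{equation}\label{cs}
\tilde H+\beta I\succeq0,\qquad
|\tilde g^\top e|\le\sqrt\beta\,\Lambda\|e\|_\beta,
\quad\text{where }\|e\|_\beta^2:=e^\top(\tilde H+\beta I)e.
\end{equation}

The first lemma compares $\Psi$ with the model.

\begin{lem}\label{expand}
If $\|s\|\le\Lambda$, then
\[
\Psi(z_t+s)-\Psi(z_t)\le q_t(s)+0.17\,\ell_2\Lambda^3+\frac{\ell_2\Lambda^2}{2\sigma}\|g_t+H_ts\|.
\]
\end{lem}
\begin{proof}
Expanding the square shows that
\[
q(s)=g^\top s+\tfrac12s^\top Hs+\tfrac1{2\sigma}\bigl(\|g+Hs\|^2-\|g\|^2\bigr).
\]
The Taylor remainders of $f$ and $\nabla f$ are at most $\ell_2\Lambda^3/6$ and $\ell_2\Lambda^2/2$. Hence the claim holds with $1/6+\ell_2\Lambda/(8\sigma)$ in place of $0.17$. This number is less than $0.17$ by \eqref{small}.
\end{proof}

The last error term grows with the gradient. We now show that the eigenvalue $\delta_t$ controls it, so that the decrease of the model absorbs it.

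\begin{lem}\label{descent}
If $\zeta_t>\alpha$, then $\Psi(z_{t+1})\le\Psi(z_t)-\ell_2\Lambda^3$.
\end{lem}
\begin{proof}
Let $\omega=\max\{\|u\|,|v|\}\le1$ and $\tau=|v|/\omega\le1$. We have $\|s\|\le\Lambda$. Since $\tilde g^\top s\le0$,
\begin{equation}\label{model}
2q(s)\le s^\top\tilde Hs+2\tau\tilde g^\top s
\le(\Lambda/\omega)^2[u;v]^\top G[u;v]\le-\zeta\Lambda^2.
\end{equation}
In particular $q(s)\le0$, so \eqref{cs} gives $\|s\|_\delta^2\le\delta\Lambda^2+2\sqrt\delta\Lambda\|s\|_\delta$. Therefore $\|s\|_\delta\le3\sqrt\delta\Lambda$.

Put $r=g+Hs$ and $e=R^{-1}r$. From $HR^{-1}=\sigma(I-R^{-1})$ we obtain
\[
\|e\|\le\|r\|/\theta,\qquad
\|e\|_\delta^2=r^\top(HR^{-1}+\delta R^{-2})r\le(2\sigma/\theta+\delta/\theta^2)\|r\|^2.
\]
Moreover,
\[
\|r\|^2=e^\top\tilde g+e^\top(\tilde H+\delta I)s-\delta e^\top s
\le4\sqrt\delta\Lambda\|e\|_\delta+\delta\Lambda\|e\|.
\]
Combining these estimates yields
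\begin{equation}\label{resid}
\|r\|\le\Lambda\bigl(4\sqrt{2\sigma\delta/\theta}+5\delta/\theta\bigr)\le\Lambda(\sigma+13\delta/\theta).
\end{equation}
Step 3 gives $\delta\le2\zeta+\alpha\le3\zeta$. We insert \eqref{model} and \eqref{resid} in Lemma~\ref{expand} and use \eqref{small} and $\theta\le1/2$:
\[
\Psi(z+s)-\Psi(z)\le-\Bigl(\frac12-\frac{39}{512}\Bigr)\zeta\Lambda^2+0.67\,\ell_2\Lambda^3.
\]
Since $\zeta>4\ell_2\Lambda$, the right-hand side is at most $-\ell_2\Lambda^3$.
\end{proof}

We next consider the terminal iteration.

\begin{lem}\label{stop}
If $\zeta_t\le\alpha$, then Step 5 is well defined and
\begin{equation}\label{out}
\|\nabla f(z_{t+1})\|\le30\eps,\qquad
\lambda_{m+1}(\nabla^2f(z_{t+1}))\ge-25\sqrt{\ell_2\eps}.
\end{equation}
\end{lem}
\begin{proof}
Let $\beta=3\alpha$. Then $\delta\le\beta\le\frac3{16}\sigma\theta^3$ and $\beta\Lambda=12\eps$. By \eqref{cs}, $\tilde H+2\beta I\succeq\beta I$, and $\bar s=-(\tilde H+2\beta I)^{-1}\tilde g$ satisfies
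\[
\|\bar s\|_\beta^2+\beta\|\bar s\|^2=-\tilde g^\top\bar s\le\sqrt\beta\Lambda\|\bar s\|_\beta.
\]
Hence $\|\bar s\|_\beta^2\le\beta\Lambda^2$ and $\|\bar s\|\le\Lambda/2$.

An eigenvalue $w$ of $R$ corresponds to the eigenvalue $\sigma(w-1)$ of $H$ and to the eigenvalue $\sigma w(w-1)\ge-\beta$ of $\tilde H$. For $w\in[\theta,1/2]$ the latter would be at most $-\sigma\theta/2<-\beta$. Thus every positive $w$ exceeds $1/2$, and $\lambda_{m+1}(H)\ge-2\beta$. Every negative $w$ satisfies $w\le-\theta$ and $\sigma w(w-1)\ge\sigma\theta$. Splitting $\bar s$ according to the sign of $w$, we find
\[
\|R^{-1}\bar s\|^2\le4\|\bar s\|^2+\frac{\|\bar s\|_\beta^2}{\sigma\theta^3}\le\frac{19}{16}\Lambda^2.
\]
Let $e=(\tilde H+2\beta I)s+\tilde g$, so that $\|e\|\le\theta\eps$. Then $\|s-\bar s\|\le\theta\eps/\beta$ and $\|s\|\le\Lambda$. Also,
\[
\|g+Hs\|=\|R^{-1}(e-2\beta s)\|\le\eps+2\eps+24\sqrt{19/16}\,\eps\le29.2\,\eps.
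\]
The remainders $\ell_2\Lambda^2/2=\eps/2$ for the gradient and $\ell_2\Lambda$ for the Hessian give \eqref{out}.
\end{proof}

We can now state the main result of this section.

\begin{thm}\label{main}
Suppose that Assumption~\ref{A} and \eqref{small} hold. Then SHDA terminates within
\[
T=1+\sqrt{\ell_2}\,\Delta\,\eps^{-3/2}
\]
iterations at an $\cO(\eps,\sqrt\eps)$-second-order stationary point of index $m$ that satisfies \eqref{out}.

Suppose in addition that $\|\nabla^2f\|\le\ell_1$, and let $p\in(0,1)$. Then Steps 3 and 5 can be carried out by the Lanczos and conjugate gradient methods so that, with probability at least $1-p$, the same conclusion holds and the total number of products of $\nabla^2f$ with a vector is
\[
\tilde\cO\bigl(T\,\ell_1\sigma^{-1/2}(\ell_2\eps)^{-1/4}\bigr)=\tilde\cO(\eps^{-7/4}).
\]
\end{thm}
\begin{proof}
Every iteration except the last lowers $\Psi$ by at least $\ell_2\Lambda^3=\eps^{3/2}/\sqrt{\ell_2}$. Together with Lemma~\ref{stop} and \eqref{gap}, this proves the first part.

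For the second part, \eqref{gap} implies $\ell_1\ge\sigma$, so $\|\tilde H\|\le\bar L:=2\ell_1^2/\sigma$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence
\[
\lambda_{\max}(G)-\lambda_1(G)=\|G+\delta I\|\le\bar L+2\delta.
\]
We use the bound of \cite[Theorem 4.2]{KW}, applied to a shift of $-G$. After $N$ Lanczos steps from a uniformly random unit vector, the smallest Ritz value is at most $\lambda_1(G)+\xi(\lambda_{\max}(G)-\lambda_1(G))$, except with probability at most $1.648\sqrt{d+1}\,e^{-\sqrt\xi(2N-1)}$.

With $\xi=\alpha/(2\bar L)\le1/4$ this gives $\delta-\zeta\le(\alpha+\delta)/2$, which is the requirement of Step 3. Allowing failure probability $p/(2t^2)$ at iteration $t$ costs $N=\cO(\sqrt{\bar L/\alpha}\,\log(dt/p))$ steps. Each step uses two products with $H$.

The matrix in Step 5 has condition number at most $2+\bar L/(3\alpha)$, and $\|\tilde g\|^2\le3\alpha(\bar L+3\alpha)\Lambda^2$ by \eqref{cs}. The conjugate gradient method therefore needs $\cO(\sqrt{\bar L/\alpha}\,\log(\bar L/(\theta\alpha)))$ steps. Summing these costs completes the proof.
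\end{proof}

\begin{rem}[Optimality]
Carmon et al.\ \cite{Carmon} prove that deterministic second-order methods need $\Omega(\sqrt{\ell_2}\Delta\eps^{-3/2})$ queries to find an $\eps$-stationary point in minimization. Their hard functions $h$ satisfy $\|\nabla^2h\|=\cO(\sqrt{\ell_2\eps})$ and $\|\nabla h(0)\|=\cO(\eps)$. For small $\eps$, the function $h(x)-\sigma\|y\|^2$ satisfies Assumption~\ref{A} with $\Psi\ge h$ and $\Psi(0)=h(0)+\cO(\eps^2/\sigma)$. Hence the order of $T$ cannot be improved by a deterministic second-order method.
\end{rem}

\begin{rem}[No fixed concave direction]
Identify $\R^2$ with $\mathbb C$ and let
\[
f_0(z)=\tfrac12\operatorname{Re}\bigl(e^{i\vartheta(z)}z^2\bigr),\qquad
\vartheta(z)=2\pi\chi\bigl(c\log(1+|z|^2)\bigr).
\]
Since $|z|\|\nabla\vartheta\|+|z|^2\|\nabla^2\vartheta\|=\cO(c)$, the Hessian of $f_0$ is within $\cO(c)$ of the Hessian computed with $\vartheta$ frozen. The latter has eigenvalues $\pm1$, and its eigenvectors turn through all directions. For small $c$, the function $f_0$ is thus neither concave nor convex along any fixed direction, although it equals $(x^2-y^2)/2$ outside a ball. It satisfies Assumption~\ref{A} with $m=1$ and $\sigma=\theta=1/2$. So does $f_0(z)+h(x')$ for every $h$ that is bounded below and has a Lipschitz Hessian of norm at most $1/4$.
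\end{rem}

\subsection{Eigenvector Following and the Strongly Concave Case}
The same merit function applies to a method that does not know $\sigma$. Let $\Pi_t$ be the projector onto the $m$ lowest eigenvectors of $H_t$, and let $J_t=I-2\Pi_t$. With a fixed radius $\Lambda=\sqrt{\eps/\ell_2}$, the method of \cite{Helgaker} is
\begin{equation}\label{trim}
z_{t+1}=z_t+s_t,\qquad
s_t\in\operatorname*{arg\,min}_{\|s\|\le\Lambda}\ (J_tg_t)^\top s+\tfrac12s^\top J_tH_ts.
\end{equation}

\begin{thm}\label{ef}
Under Assumption~\ref{A} and \eqref{small}, the iteration \eqref{trim} satisfies
\[
\|\nabla f(z_{t+1})\|\le2\eps/\theta,\qquad
\lambda_{m+1}(\nabla^2f(z_{t+1}))\ge-2\sqrt{\ell_2\eps}/\theta
\]
for some $t\le1+4\sqrt{\ell_2}\Delta\eps^{-3/2}$.
\end{thm}
\begin{proof}
The trust-region optimality conditions provide $\gamma\ge0$ with
\[
(JH+\gamma I)s=-Jg,\qquad JH+\gamma I\succeq0,\qquad \gamma(\Lambda-\|s\|)=0.
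\]
Thus $\|g+Hs\|\le\gamma\Lambda$ and $\lambda_{m+1}(H)\ge-\gamma$. If $\gamma\le\ell_2\Lambda/\theta$, the Lipschitz continuity of the Hessian gives the claimed bounds.

Otherwise $\|s\|=\Lambda$. By \eqref{gap}, $R=|R|J$ with $|R|\succeq\theta I$, and these matrices commute with $H$. Hence
\[
q(s)=-\tfrac12s^\top|R|(JH+\gamma I)s-\tfrac\gamma2s^\top|R|s\le-\tfrac12\theta\gamma\Lambda^2.
\]
By Lemma~\ref{expand} and \eqref{small}, $\Psi$ decreases by at least
$(\frac12-\frac1{512})\theta\gamma\Lambda^2-0.17\ell_2\Lambda^3\ge\ell_2\Lambda^3/4$.
This can happen at most $4\sqrt{\ell_2}\Delta\eps^{-3/2}$ times.
\end{proof}

We now return to the setting of \cite{HSDA}.

\begin{cor}\label{ncsc}
Let $f$ be $\mu$-strongly concave in $y$, with $\ell_1$-Lipschitz gradient, $\ell_2$-Lipschitz Hessian and $\cF\ge\cF_{\inf}$. Let $\kappa=\ell_1/\mu$ and $\eps\le2^{-20}\mu^2/\ell_2$. Run SHDA on $\hat f(\hat x,y)=f(\hat x/(2\sqrt\kappa),y)$ with $\sigma=\mu/2$, $\theta=1/2$ and accuracy $\hat\eps=\eps/\sqrt\kappa$, and let $\Psi$ be the merit function of $\hat f$. The algorithm stops at a point $\bar z$ within
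\[
1+\kappa^{3/4}\sqrt{\ell_2}\,\bigl(\Psi(z_1)-\cF_{\inf}\bigr)\eps^{-3/2}
\]
iterations. Define $x^+$ by one further Newton step,
\[
z^+=(2\sqrt\kappa\,x^+,y^+)=\bar z-Q^{-1}\nabla\hat f(\bar z),\qquad
Q=\nabla^2\hat f(\bar z)+\tfrac\mu2\operatorname{diag}(I_n,0).
\]
Then $\|\nabla\cF(x^+)\|\le123\,\eps$ and $\nabla^2\cF(x^+)\succeq-130\,\kappa^{3/4}\sqrt{\ell_2\eps}\,I$.
\end{cor}
\begin{proof}
Write $\nabla^2\hat f=\left[\begin{smallmatrix}U&W\\W^\top&-Y\end{smallmatrix}\right]$. This matrix is $\ell_2$-Lipschitz, with $U\succeq-\frac\mu4I$ and $Y\succeq\mu I$. The Courant--Fischer theorem gives \eqref{gap}. Strong concavity gives $\Psi\ge f+\|\nabla_yf\|^2/(2\mu)\ge\cF$. Since $\sqrt{\ell_2\hat\eps}\le\mu/1024$, Theorem~\ref{main} applies and yields the iteration bound.

For all $a,b$ we have $[a;-b]^\top Q[a;b]\ge\frac\mu4\|[a;b]\|^2$. Thus $\|Q^{-1}\|\le4/\mu$ and $\|z^+-\bar z\|\le120\hat\eps/\mu$. It follows that
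\[
\nabla\hat f(z^+)=-\tfrac\mu2\operatorname{diag}(I_n,0)(z^+-\bar z)+e,\qquad
\|e\|\le\tfrac{\ell_2}2(120\hat\eps/\mu)^2\le\eps/\kappa.
\]
Hence $\|\nabla_xf(x^+,y^+)\|\le122\eps$, and the maximizer $y^*$ of $f(x^+,\cdot)$ satisfies $\|y^+-y^*\|\le\eps/(\kappa\mu)=\eps/\ell_1$. Since $\nabla\cF(x^+)=\nabla_xf(x^+,y^*)$, the gradient bound follows.

The point $(2\sqrt\kappa\,x^+,y^*)$ is within $121\hat\eps/\mu$ of $\bar z$. At this point $\lambda_{m+1}(\nabla^2\hat f)\ge-\eta$, where $\eta=26\sqrt{\ell_2\hat\eps}<\mu$. The inertia formula for Schur complements gives $U+\eta I+W(Y-\eta I)^{-1}W^\top\succeq0$. Using $Y-\eta I\succeq(1-\eta/\mu)Y$, we obtain
\[
\frac1{4\kappa}\nabla^2\cF(x^+)=U+WY^{-1}W^\top\succeq\frac\eta\mu U-\eta I\succeq-\frac54\eta I.\qedhere
\]
\end{proof}

\begin{rem}
At the saddle point $(x',y')$ of the strongly convex-strongly concave function $f+\ell_1\|x-x_1\|^2$, the merit function equals $\cF(x')+\ell_1\|x'-x_1\|^2\le\cF(x_1)$. One initial solve, to an accuracy independent of $\eps$, therefore replaces $\Psi(z_1)-\cF_{\inf}$ by $2(\cF(x_1)-\cF_{\inf})$.

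The same rescaling gives \eqref{gap} if strong concavity is weakened to one-sided interaction dominance \cite{Grimmer}, in the form $\nabla^2_{yy}f-\nabla^2_{yx}f(\nabla^2_{xx}f+3\ell_1I)^{-1}\nabla^2_{xy}f\preceq-\mu I$. Indeed, the leading block of $\nabla^2\hat f+\frac{3\mu}4I$ is then positive definite and its Schur complement is negative definite.
\end{rem}

\section{A Lower Bound for Pointwise Strongly Concave Problems}
The first inequality in \eqref{gap} is the direct analogue of strong concavity: it provides $m$ concave directions at every point. In this section we construct hard instances that satisfy it.

The main component is a periodic family of functions whose values increase with time at all of their critical points, except at those that solve a hard fixed point problem. Some exception is unavoidable, as in the obstruction to positive Legendrian loops \cite{CFP}. We run copies of this family at high frequency, as in convex integration \cite{Gromov}, to make the partial derivatives of the objective follow the signs of a given vector field. The use of a hard problem at both an inner and an outer level comes from \cite{BC,BCCH}.

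Throughout, $k\ge2$, and \emph{polynomial} means bounded by $k^{\cO(1)}$. For derivatives, the exponent may depend on their order. We start from the following known result.

\begin{lem}[\cite{HPV,Bab}]\label{brouwer}
There are absolute constants $L\ge1$ and $h\in(0,1)$ with the following property. Suppose that a randomized algorithm queries a map $F:[-1,1]^k\to[-1,1]^k$ that is $L$-Lipschitz in $\|\cdot\|_\infty$. If for every such $F$ it finds, with probability at least $2/3$, a point $w$ with $\|w-F(w)\|_\infty\le2h$, then it makes $2^{\Omega(k)}$ queries in the worst case.
\end{lem}

\paragraph{Smoothing.}
Extend $F$ to $\R^k$ by first projecting onto the cube. For $j=0,\dots,k$, let $c_j(w)$ be the center of the cell containing $w$ in the grid $\frac hL(\mathbb Z^k+\frac j{k+1}\mathbf 1)$. Define
\[
\pi(t)=1-\sum_{l\in\mathbb Z}\chi\bigl(2(k+1)(t-l)\bigr),\qquad
\pi_j(w)=\prod_{i=1}^k\pi\Bigl(\frac{Lw_i}h-\frac j{k+1}\Bigr),
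\]
\[
\tilde F(w)=\frac{\sum_j\pi_j(w)F(c_j(w))}{\sum_j\pi_j(w)},\qquad V(w)=w-\tilde F(w).
\]
Each $\pi_j$ vanishes near the walls of its grid. For each $i$, the $i$th factor differs from $1$ for at most one $j$, so $\sum_j\pi_j\ge1$. Consequently $\tilde F$ is smooth, has polynomial derivatives, and takes values in the cube. Moreover $\|\tilde F-F\|_\infty\le h$, and near any point $\tilde F$ is determined by $k+1$ values of $F$.

Call $w$ a \emph{solution} if $\|V(w)\|_\infty\le h$. The projection of a solution onto the cube solves the problem in Lemma~\ref{brouwer}. We also need a compactly supported version:
\[
\nu(b)=-\frac{\chi(b)\,\tilde F(4\sqrt k\,b)}{4\sqrt k},\qquad \eta=\frac h{4\sqrt k}.
\]
Then $\|\nu\|\le1/4$, and $\nu(b)=0$ for $\|b\|\ge1$. If $\|b+\nu(b)\|\le\eta$, then $\|b\|\le1/2$, and so $4\sqrt k\,b$ is a solution.

\paragraph{A four-parameter family.}
For $a,b\in\R^k$ and $p\in\R^4$, let
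\begin{equation}\label{S}
S_p(a,b)=a^\top b-p_1A(a)+p_2X(a)^\top\nu(b)-p_3\Gamma(b)+p_4B(a),
\end{equation}
where
\begin{align*}
A(a)&=\tfrac12\|a\|^2\chi\bigl(a/(2\varrho)\bigr),& X(a)&=\chi(a/\varrho)\,a,\\
B(a)&=1-\chi(a/r),& \Gamma(b)&=M\Bigl(1-e^{-(\sqrt{1+\|b\|^2}-1)/M}\Bigr).
\end{align*}
The constants do not depend on $F$. They are chosen in the following order.
\begin{enumerate}
\item Take an absolute constant $\varrho\ge2$ such that $\|\nabla^2(e^\top X)\|\le1/2$ for $\|e\|\le1$. This is possible because the second derivatives of $X$ are $\cO(1/\varrho)$. Let $C_1$ be an absolute bound on $\|DX\|$.
\item Let $L_\nu\ge1$ be a polynomial bound on $\|\nabla^2(e^\top\nu)\|$ for $\|e\|\le1$. Set
\[
c=\eta^2/256,\qquad P=(2+C_1)/c,\qquad r=c/(8L_\nu),\qquad \eps_0=r/(2P).
\]
\item Let $N\ge1$ be a polynomial bound on $P\|\nabla^2A\|+\varrho\|\nabla^2B\|$. Set $M=20N$ and $\mu_0=\min\{1/(4N),c/8\}$.
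\end{enumerate}
All these constants and their reciprocals are polynomial. The function $\sqrt{1+\|b\|^2}$ is convex and $1$-Lipschitz, and its Hessian is at least $2^{-3/2}I$ on the unit ball. As $M\ge20$, it follows that
\begin{equation}\label{Gam}
0\le\Gamma(b)\le\tfrac12\|b\|^2,\quad \|\nabla\Gamma\|\le1,\quad
\nabla^2\Gamma\succeq-\tfrac1MI,\quad
\nabla^2\Gamma(b)\succeq\tfrac14I\ \text{ for }\|b\|\le1.
\end{equation}

Call $p$ \emph{admissible} if $0\le p\le(P,1,c,\varrho)$ componentwise and
\[
p_2>0\quad\Longrightarrow\quad p_1\ge1\ \text{ and }\ (p_4=0\text{ or }p_3=c).
\]
The parameter will travel around the closed polygon with vertices
\begin{align*}
p^0&=(P,0,0,0),&p^1&=(P,1,0,0),&p^2&=(2,1,0,0),&p^3&=(1,1,0,0),\\
p^4&=(1,1,c,0),&p^5&=(1,0,c,\varrho),&p^6&=(1,0,0,\varrho),&p^7&=p^0.
\end{align*}
Edge $j$ is the segment from $p^{j-1}$ to $p^j$. Every point of the polygon is admissible.

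\subsection{Complexity Analysis}
We first show that each member of the family has $k$ concave directions at every point. These directions depend on the point.

\begin{lem}\label{concave}
If $p$ is admissible, then $\lambda_k(\nabla^2S_p(a,b))\le-\mu_0$ for all $(a,b)$.
\end{lem}
\begin{proof}
In each of three cases we give a $k$-dimensional subspace on which $\nabla^2S_p\preceq-\mu_0I$.

\textbf{Case 1}: $p_2=0$, or $\|a\|\ge\varrho$, or $\|b\|\ge1$. The Hessian of $p_2X^\top\nu$ vanishes. By \eqref{Gam}, for every $e\in\R^k$,
\[
[e/N;-e]^\top\nabla^2S_p\,[e/N;-e]\le\Bigl(\frac1N-\frac2N+\frac cM\Bigr)\|e\|^2\le-\frac{\|[e/N;-e]\|^2}{4N}.
\]
In the remaining cases $p_2>0$, $p_1\ge1$, $\|a\|<\varrho$ and $\|b\|<1$.

\textbf{Case 2}: $p_4=0$ or $\|a\|\ge r$. Then $\nabla^2A=I$ and $p_4\nabla^2B=0$. Hence $\nabla^2_{aa}S_p\preceq(-p_1+\frac12)I\preceq-\frac12I$.

\textbf{Case 3}: $p_4>0$ and $\|a\|<r$. Then $p_3=c$ and $X(a)=a$. Hence $\nabla^2_{bb}S_p\preceq(rL_\nu-\frac c4)I=-\frac c8I$.
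\end{proof}Next we bound the change of $S_p$ along each edge at approximate critical points. Let
\[
(\beta_1,\dots,\beta_7)=(-c,\,0,\,8c,\,-c,\,-c,\,0,\,-c),\qquad\text{so that }\sum_j\beta_j=4c>0.
\]

\begin{lem}\label{edges}
Suppose that $p$ lies on edge $j$, that $\|\nabla S_p(a,b)\|\le\eps_0$, and that $\|b+\nu(b)\|>\eta$. Then
\[
D_j:=S_{p^j}(a,b)-S_{p^{j-1}}(a,b)\ge\beta_j.
\]
\end{lem}
\begin{proof}
The partial gradients are
\[
\nabla_aS_p=b-p_1\nabla A+p_2DX^\top\nu+p_4\nabla B,\qquad
\nabla_bS_p=a+p_2D\nu^\top X-p_3\nabla\Gamma.
\]
On edges 1--4 we have $p_4=0$ and $p_1p_3\le c$. We claim that $\|a\|<\varrho$ and $\|b\|<1$ on these edges. Otherwise both terms containing $p_2$ vanish. The second gradient then gives $\|a\|\le\eps_0+p_3<\varrho$. So $\nabla A=a$, and the first gradient gives $\|b\|\le p_1(\eps_0+p_3)+\eps_0\le2c<1$. This is a contradiction, which proves the claim.

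\emph{Edge 1.} Here $p_1=P$, and the first gradient gives $P\|a\|\le2+C_1$. Thus $D_1=X^\top\nu\ge-\|a\|\ge-c$.

\emph{Edge 2.} We have $D_2=(P-2)A\ge0$.

\emph{Edge 3.} Here $p_1\le2$ and $p_2=1$. If $\|a\|<\eta/4$, then $DX=I$ and $\|b+\nu(b)\|\le2\|a\|+\eps_0\le\eta$, contrary to the hypothesis. Hence $D_3=\|a\|^2/2\ge\eta^2/32=8c$.

\emph{Edge 4.} We have $D_4=-c\Gamma(b)\ge-c$ by \eqref{Gam}.

\emph{Edge 5.} We have $D_5=\varrho B-X^\top\nu$. If $\|a\|\ge r$, then $B=1$ and $\|X\|\le\varrho$, so $D_5\ge0$. Otherwise $D_5\ge-r\ge-c$.

\emph{Edge 6.} We have $D_6=c\Gamma\ge0$.

\emph{Edge 7.} Here $p_2=p_3=0$, so the second gradient gives $\|a\|\le\eps_0\le r/2$. Thus $B(a)=0$ and $D_7=-(P-1)A\ge-P\eps_0^2\ge-c$.
\end{proof}

We now traverse the polygon smoothly. Let $\varsigma(t)=1-\chi(\max\{t,0\})$, a smooth nondecreasing step from $0$ to $1$. For $t\in[0,7]$ set
\[
p(t)=p^0+\sum_{j=1}^7\varsigma(t-j+1)(p^j-p^{j-1}),\qquad
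\psi(t)=\frac{4c}7\,t-\sum_{j=1}^7\beta_j\,\varsigma(t-j+1).
\]
Both extend to smooth $7$-periodic functions. Since $S_p$ is affine in $p$, Lemma~\ref{edges} gives
\begin{equation}\label{rise}
\partial_t\bigl[S_{p(t)}(a,b)+\psi(t)\bigr]\ge\frac c2
\quad\text{whenever }\|\nabla S_{p(t)}(a,b)\|\le\eps_0\text{ and }\|b+\nu(b)\|>\eta.
\end{equation}

A scalar $v$ will select the direction of travel. Put $\omega_0=1-\chi(2v/h)$ and $\omega_1=1-\chi(v/h)$, and define
\[
\Phi(v,t,a,b)=S_{\omega_0\cdot(p_1,\,\omega_1p_2,\,p_3,\,p_4)}(a,b)+\omega_0\psi,
\]
where $p$ and $\psi$ are evaluated at $\sgn(v)\,t$. This function is smooth, because $\omega_0$ vanishes near $v=0$. The parameter of $S$ remains admissible, because $\omega_1>0$ implies $\omega_0=1$. For $|v|\ge h$ we have $\omega_0=\omega_1=1$. The difference $\Phi-a^\top b$ and all its derivatives are polynomial, uniformly in all arguments.

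We can now prove the main result of this section.

\begin{thm}\label{lower}
There is an absolute constant $C$ with the following property. For every $k\ge2$, with $n=k^2+k$ and $m=k^2$, there is a family of $C^\infty$ functions
\[
f(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+\varphi(x,y)
\]
on $\R^n\times\R^m$ such that:
\begin{itemize}
\item[(1)] $\varphi$ and its first three derivatives are bounded by $k^C$;
\item[(2)] $\lambda_m(\nabla^2f(z))\le-k^{-C}$ for every $z$;
\item[(3)] any randomized algorithm that, for every $f$ in the family, finds a point with $\|\nabla f\|\le k^{-C}$ with probability at least $2/3$ makes $2^{\Omega(k)}=2^{\Omega(\sqrt d)}$ queries in the worst case. This holds even if each query returns all derivatives of $f$.
\end{itemize}
\end{thm}
\begin{proof}
For each $F$ as in Lemma~\ref{brouwer}, take variables $w,a_1,b_1,\dots,a_k,b_k\in\R^k$ and set
\[
f=\tfrac12\|w\|^2+\sum_{i=1}^k\Phi\bigl(V_i(w),\Theta w_i,a_i,b_i\bigr).
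\]
Here $\Theta=2(K+3)/c$, where $K$ is a polynomial bound on $k\,\sup|\partial_v\Phi|\,\sup\|DV\|$. We use the orthonormal coordinates
\[
x=\bigl(w,((a_i+b_i)/\sqrt2)_i\bigr),\qquad y=((a_i-b_i)/\sqrt2)_i.
\]
Then $\frac12\|w\|^2+\sum_ia_i^\top b_i=\frac12\|x\|^2-\frac12\|y\|^2$, and (1) follows from the bounds on $\Phi$ and $DV$ and their derivatives.

For fixed $w$, the Hessian of $f$ is block diagonal, and its $k$ blocks have the form $\nabla^2S_p$ with $p$ admissible. By Lemma~\ref{concave}, $\nabla^2f\preceq-\mu_0I$ on a subspace of dimension $k^2=m$. This proves (2).

For (3), suppose that $\|\nabla f\|\le\eps_0$. We claim that one of the points $w,4\sqrt k\,b_1,\dots,4\sqrt k\,b_k$ is a solution. If not, then $|V_i(w)|>h$ for some $i$, and $\|b_i+\nu(b_i)\|>\eta$. Let $e=\sgn V_i(w)$. The gradient of $f$ in $(a_i,b_i)$ equals $\nabla S_{p(e\Theta w_i)}(a_i,b_i)$. So \eqref{rise} applies and gives $e\,\partial_t\Phi\ge c/2$ for the $i$th summand. Also, $ew_i=|V_i(w)|+e\tilde F_i(w)\ge-1$. The terms arising from the dependence on $V(w)$ contribute at most $K$ in absolute value. Therefore
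\[
e\,\partial_{w_i}f\ge-1+\Theta c/2-K=2>\eps_0,
\]
a contradiction.

Near any point, $f$ is determined by at most $(k+1)^2$ values of $F$, at locations that do not depend on $F$. Each query to $f$ can thus be answered with that many queries to $F$. A further $k+1$ queries test the projections of the $k+1$ candidates. Lemma~\ref{brouwer} now gives (3), once $C$ is large enough that $k^{-C}\le\min\{\eps_0,\mu_0\}$.
\end{proof}

\begin{rem}[Both halves of the gap condition are needed]\label{halves}
These functions have stationary points by Brouwer's theorem, since $\nabla\varphi$ is bounded. Take $\sigma=k^{-C}/2$ and $\theta=1/2$. From $\|\nabla f\|^2\ge\frac12\|z\|^2-k^{2C}$ we get
\[
\Psi\ge f+\|\nabla f\|^2\ge-k^C-k^{2C}.
\]
Thus, with $z_1=0$, Assumption~\ref{A} holds with polynomial parameters, apart from the second inequality in \eqref{gap}.

Now take $-f$ and exchange the roles of $x$ and $y$, so that there are $n$ maximizing variables. The same bounds on $\Psi$ hold, and $\lambda_{n+1}(-\nabla^2f)\ge k^{-C}>0$ everywhere. This time only the first inequality in \eqref{gap} fails. With both inequalities, Theorem~\ref{main} would solve either problem with polynomially many queries.
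\end{rem}

\section{Conclusions}
We have shown that a fixed gap in the negative spectrum of the Hessian, together with a lower bound on the merit function, is enough for second-order minimax optimization at the optimal rate $\cO(\eps^{-3/2})$. One homogenized eigenvalue problem per iteration attains this rate without an inner maximization, and eigenvector following attains it as well. Strong concavity in directions that vary from point to point does not suffice: that class requires exponentially many queries.

An intermediate case remains open. We do not know whether a polynomial bound holds when the Hessian has a gap of the form \eqref{gap} at every point but its location $\sigma$ depends on the point. We have also not determined the best dependence on $\theta$ in \eqref{small}, and the practical performance of SHDA remains to be tested.

\end{document}
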